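# LARGE MARGINS FORCE OVERFITTING ON NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margin bounds promise low generalization error to a vote with large margins. Breiman found that arc-gv, which maximizes the minimum margin, tends to predict worse than Adaboost, and he surmised that pushing margins up causes overfitting. We prove a bound that runs in his direction. Take any two-class problem with label noise and any base class of finite VC-dimension. With high probability, every vote with margin $\gamma\ge C\log N/N$ on $N$ training instances exceeds the Bayes error by at least $c\min\{1,N(\gamma^2N/\log N)^D\}$, where $D$ is the dual growth exponent of the class. The order of this bound cannot be improved in general.

We then find, up to constants, the largest margin compatible with a given excess error. This is done for every nontrivial affine-invariant semialgebraic class in a fixed dimension $p\ge2$, assuming a bounded input density with bounded support and noise on some cube. The answer takes one of two forms, according to whether the class has curved boundaries. In this setting votes can be Bayes consistent exactly when their margin is a vanishing fraction of the best possible. Hence arc-gv and unstopped Adaboost, with exact weighted minimization, are inconsistent there.

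## 1. Introduction

Let $H$ be a set of classifiers with values $\pm1$, closed under change of sign. A *vote* is a finite convex combination $f=\sum c_jh_j$ of members of $H$. Its margin at the instance $(y,x)$ is $yf(x)$. Given a training set of $N$ independent copies of $(Y,X)$, let $mg(f)$ be the smallest margin on the training set, and put

$$\gamma^*=\max_f mg(f).$$

In the notation of Breiman[1999], $mg(f)=1-2\,top(\mathbf c)$ and $\gamma^*=1-2\phi^*$, where $\phi^*$ is the value of the prediction game. The *excess error* $ex(f)$ is $P(Yf(X)\le0)$ minus the Bayes error.

Our question is: *when the labels are noisy, how much excess error must be paid for a given margin?*

### 1.1 Background

Schapire et al.[1998] explained the success of Adaboost by an upper bound on the error that decreases as the margins grow. Breiman[1999] sharpened the bound for the minimum margin and designed arc-gv to drive $mg(f)$ to $\gamma^*$. In his experiments arc-gv had the larger margins and usually the larger test error. Grove and Schuurmans[1998] saw the same with linear programming. Breiman noted that the bounds exceed one in practice, and suggested that margin maximization itself overfits.

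Much later work has defended or refined the upper bounds. See Reyzin and Schapire[2006], Gao and Zhou[2013] and Høgsgaard[2026]. Grønlund et al.[2019] proved nearly matching lower bounds. These hold for specially constructed problems, and they too decrease with the margin.

The effect of noise has been disputed. Jiang[2002] showed that boosting forever can be inconsistent in one dimension. Bartlett and Traskin[2007] proved consistency when Adaboost is stopped after $N^{1-\delta}$ steps. Wyner et al.[2017] argued that in higher dimensions a vote can fit each noisy instance with a narrow spike and do no harm elsewhere.

The closest rigorous results concern other function spaces. Rakhlin and Zhai[2019], Buchholz[2022] and Haas et al.[2023] show that regression interpolants of minimal or nearly minimal Sobolev norm are inconsistent in fixed dimension. Kornowski et al.[2023] treat two-layer networks in one dimension. These arguments use the fact that the norm limits how narrow a single spike can be. For votes this is false, since an arbitrarily narrow spike can be built from hyperplanes of bounded total weight.

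Alon et al.[2023] connected margins with discrepancy theory. Their work, which builds on Alexander[1990], gives the order $N^{-(p+1)/2p}$ for the margin of hyperplanes on well spread points in $R^p$.

### 1.2 Outline of Results

Section 2 pairs each noisy instance with a random neighbor that few classifiers can tell from it. The minimax theorem supplies the pairing.

Section 3 uses it to prove a lower bound on the excess error that *increases* with the margin. The bound holds for every class of finite VC-dimension and every noisy distribution, once the margin exceeds $C\log N/N$. It applies to all votes at once, however they were found.

Section 4 shows that every nontrivial affine-invariant semialgebraic class in $R^p$, $p\ge 2$, is of one of two types, flat or curved. Hyperplanes, oblique trees and ReLU networks of fixed size are flat. Quadratic discriminants are curved.

Section 5 gives the trade-off for both types, assuming a bounded input density with bounded support and noise on some cube. The largest margin among votes with excess error at most $\varepsilon$ has order

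$$\varepsilon^{1/2p}N^{-(p+1)/2p}\sqrt{\log(e/\varepsilon)}\quad\text{(flat)},\qquad \varepsilon^{1/2p}N^{-(p+1)/2p}\sqrt{\log N}\quad\text{(curved)}.$$

The case $\varepsilon=1$ gives the value of the game. The curved case shows that the bound of Section 3 is sharp, including its logarithm.

Section 6 draws the consequences for arc-gv and Adaboost. Section 7 contains remarks. The longer proofs are in the Appendices.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $H$ and the distribution, but never on $N$, $\gamma$ or $\varepsilon$. Suprema are assumed measurable. We use without further reference the symmetrization, contraction, finite class, bounded differences and Efron–Stein inequalities. All are in Boucheron et al.[2013].

## 2. Noise and Pairings

**Definition 2.1** *The distribution is noisy if, possibly after exchanging the labels, there are $\alpha>0$ and a probability $P_0$ on the inputs such that for all sets $A$*

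$$P(X\in A,Y=-1)\ge\alpha P_0(A),\qquad P(X\in A,Y=1)-P(X\in A,Y=-1)\ge\alpha P_0(A).$$

This holds whenever $0<|E(Y|X)|<1$ with positive probability. The second inequality gives

$$ex(f)\ge\alpha P_0(f<0).\tag{2.1}$$

**Definition 2.2** *$H$ has dual exponent $D>1$ if there is a constant $A_0$ such that, for every $j$, any $j$ members of $H$ cut the input space into at most $A_0j^D$ parts.*

A class of VC-dimension $d$ has dual exponent $2^{d+1}$ (Assouad[1983]). For the geometric classes of Section 4 we can take $D=p$, however many parameters they have.

**Definition 2.3** *Choose at random one of finitely many partitions of the input space, each with at most $m$ cells. Independently draw $X$ from $P_0$. Then draw $X'$ from $P_0$ conditioned on the cell of $X$. The law of $(X,X')$ is an $m$-pairing. Its crossing rate is $\sup_hP(h(X)\ne h(X'))$.*

The pair is exchangeable and has a density $k$ with respect to $P_0\times P_0$. For a single partition, $\iint k^2$ is the number of cells of positive probability. So by convexity every $m$-pairing has

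$$\iint k^2\,dP_0\,dP_0\le m.\tag{2.2}$$

**Proposition 2.4** *If $H$ has finite VC-dimension and dual exponent $D$, then for every $P_0$ and $m$ there is an $m$-pairing with crossing rate at most $Cm^{-1/D}$.*

*Proof.* Take $h_1,\dots,h_M$ such that each member of $H$ differs from one of them on a set of $P_0$-probability at most $m^{-1/D}$. It is enough to bound the crossing rate for these.

Let Player I choose some $h_j$. Let Player II choose a partition into at most $m$ cells, each a union of the parts cut out by $h_1,\dots,h_M$. Player I wins $P(h_j(X)\neq h_j(X'))$.

A mixed strategy $\mathbf c$ for Player I defines the distance $\sum c_jI(h_j(x)\ne h_j(x'))$. The packing lemma says that a $\delta$-separated set in this distance has at most $C\delta^{-D}$ points (Haussler[1995]; for this form see Matoušek[1999], Chapter 5). So Player II can answer with at most $m$ cells of diameter at most $Cm^{-1/D}$. By the minimax theorem, one mixed strategy for Player II does this well against every $h_j$. ∎

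This is a version of the low crossing number construction of Chazelle and Welzl[1989].

## 3. A Lower Bound on the Generalization Error

Put $n=\lceil\alpha N/2\rceil$. Let $e^\Lambda$ bound the number of ways that $H$ can label $2n$ points. We can take $\Lambda=\log M$ for a set of $M$ classifiers, and $\Lambda=d\log(2n+1)$ for VC-dimension $d$.

**Theorem 3.1** *Let the distribution be noisy. Suppose there is an $m$-pairing with $m\ge n$ and crossing rate at most $\rho$, and let*

$$\gamma\ge15\sqrt{\rho\Lambda/n}+40\Lambda/n .$$

*Except on a set of training sets of probability $4e^{-\alpha N/400}$, every vote whose margin is at least $\gamma$ on all but $\alpha N/20$ of the instances has*

$$ex(f)\ge\frac{\alpha n}{800\,m}.$$

*Proof.* By Definition 2.1 we can mark each instance with probability $\alpha$, so that a marked instance has label $-1$ and input law $P_0$. Except with probability $e^{-\alpha N/8}$, at least $n$ are marked. Let $X_1,\dots,X_n$ be the first $n$ marked inputs, completed by fresh draws if necessary. Give each an independent partner $X_i'$ from the pairing.

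Write $U_i=(X_i,X_i')$ and $\Delta f(U_i)=f(X_i')-f(X_i)$. With $\chi(u)=\max(-1,\min(1,u))$, define

$$Z=\sup_f\frac1n\sum_i\chi(\Delta f(U_i)/\gamma).\tag{3.1}$$

We need one standard estimate. Let $\mathcal G$ be a class of functions with $|g|\le2$ and $P(g\ne0)\le\rho$, having at most $e^\Lambda$ vectors of values on any $n$ points. Let $\sigma_i$ be independent fair signs. Then

$$E\sup_g\sum_i\sigma_ig(U_i)\le\sqrt{8n\rho\Lambda}+8\Lambda.\tag{3.2}$$

To see this, put $S=E\sup_g\#\{i:g(U_i)\ne0\}$. The finite class inequality bounds the left side by $2\sqrt{2\Lambda S}$. Together with symmetrization it also gives $S\le n\rho+2\sqrt{2\Lambda S}$. So $\sqrt S\le\sqrt{n\rho}+2\sqrt{2\Lambda}$, and (3.2) follows.

The pairs are exchangeable and $\chi$ is odd, so inserting the signs $\sigma_i$ in (3.1) does not change $EZ$. By contraction, convexity and (3.2),

$$EZ\le\frac1{\gamma n}E\sup_h\sum_i\sigma_i\Delta h(U_i)\le\frac15 .$$

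Bounded differences gives $P(Z\ge2/5)\le e^{-n/50}$.

Next we show that a small set cannot catch many partners, even if it is chosen after seeing the $X_i$. Put $\delta=n/(800m)$ and

$$W=\sup_{A:\,P_0(A)\le\delta}\ \frac1n\sum_iP(X_i'\in A\mid X_i).$$

By Cauchy–Schwarz and (2.2),

$$EW\le\sqrt\delta\,\Big(E\Big\|\frac1n\sum_ik(X_i,\cdot)\Big\|_{L_2(P_0)}^2\Big)^{1/2}\le\sqrt{\delta(1+m/n)}\le\frac1{20}.$$

Bounded differences gives $P(W>1/10)\le e^{-n/200}$.

Suppose that $W\le1/10$, and that some vote has $f(X_i)\le-\gamma$ for at least $.9n$ indices while $P_0(f<0)\le\delta$. Given the $X_i$, with probability at least $1/2$ no more than $.2n$ partners fall in $\{f<0\}$. Then $\Delta f(U_i)\ge\gamma$ for at least $.7n$ indices, so $Z\ge.7-.3=2/5$. The supposition therefore has probability at most $2e^{-n/50}$. Add the exceptional probabilities and use (2.1). ∎

**Theorem 3.2** *Let $H$ have finite VC-dimension and dual exponent $D$, and let the distribution be noisy. With probability at least $1-Ce^{-cN}$ the following holds for all $\gamma\ge C\log N/N$. Every vote whose margin is at least $\gamma$ on all but $\alpha N/20$ of the instances has*

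$$ex(f)\ge c\,\min\Big\{1,\ N\Big(\frac{\gamma^2N}{\log N}\Big)^{D}\Big\}.\tag{3.3}$$

*The constants depend only on the VC-dimension, $A_0$, $D$ and $\alpha$.*

*Proof.* We have $\Lambda\le C\log N$. Take $m=\lceil\max\{n,\,C_1(\log N/(\gamma^2N))^D\}\rceil$ with $C_1$ large. The pairing of Proposition 2.4 then meets the condition of Theorem 3.1. Apply that theorem to the $O(\log N)$ relevant values $\gamma=2^{-j}$, and round any other $\gamma$ down. ∎

*Comments.* A fixed fraction of the instances may have any margins at all. So (3.3) is a statement about the margin distribution, and not only about its minimum.

Some lower limit on $\gamma$ is needed. Suppose $X$ has no atoms and the Bayes rule is constant. The classifiers that differ from a constant in at most one point then fit all the noise with margin of order $1/N$ and no excess error.

## 4. Flat and Curved Classes

From now on the inputs lie in $R^p$, $p\ge2$. Call $H$ *semialgebraic* if, for some $K$, each member is a function of the signs of $K$ polynomials of degree at most $K$. Such a class has finite VC-dimension and dual exponent $p$. Both facts follow from the bound on the number of sign patterns of polynomials (Pollack and Roy[1993]).

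Say that the classifier $\operatorname{sign}q(x)$ is a *limit* of $H$ if some sequence in $H$ converges to it wherever $q(x)\neq0$.

**Definition 4.1** *Let $H$ be semialgebraic and have every hyperplane classifier $\operatorname{sign}(w\cdot x-t)$ as a limit.*

*i) $H$ is flat if, for some $K$, each member agrees with a Boolean function of $K$ halfspaces outside the zero set of a nonzero polynomial of degree at most $K$.*

*ii) $H$ is curved if, for some nonzero quadratic form $Q$, the classifier $\operatorname{sign}(w\cdot x+vQ(x)-t)$ is a limit of $H$ for almost all $(w,v,t)$.*

**Proposition 4.2** *Let $H$ be semialgebraic and closed under invertible affine changes of the input. Suppose some member is not almost everywhere constant. Then $H$ is flat or curved.*

*Proof.* See Appendix A.

*Example 1.* Hyperplanes, the base classifiers of Ji and Ma[1997], are flat. So are trees with a fixed number of splits on linear combinations, and the signs of ReLU or threshold networks of fixed size.

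*Example 2.* Polynomial discriminants of a fixed degree two or more are curved. So are trees of fixed size that split on them.

*Example 3.* Balls and their complements are not affine-invariant, but they are curved, with $Q(x)=|x|^2$. So is every semialgebraic class containing them.

## 5. The Best Margin at a Given Error

Call the distribution *regular* if $X$ has a bounded density with bounded support, and Definition 2.1 holds with $P_0$ uniform on some cube. For $0<\varepsilon\le1$ define

$$G_N(\varepsilon)=\sup\{mg(f):ex(f)\le\varepsilon\},$$

so that $G_N(1)=\gamma^*$. Put

$$\Gamma_N(\varepsilon)=\varepsilon^{1/2p}\,N^{-(p+1)/2p}\sqrt L,\qquad L=\begin{cases}\log(e/\varepsilon)&H\text{ flat},\\ \log N&H\text{ curved}.\end{cases}$$

**Theorem 5.1** *Let $p\ge2$, let $H$ be flat or curved, and let the distribution be regular. There are constants $c,C$, not depending on $\varepsilon$, such that for each fixed $\varepsilon\in(0,1]$, with probability tending to one,*

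$$c\,\Gamma_N(\varepsilon)\le G_N(\varepsilon)\le C\,\Gamma_N(\varepsilon).\tag{5.1}$$

*If $H$ contains a Bayes rule, (5.1) also holds along any sequence $\varepsilon_N$ with $N^{1-p}(\log N)^{4p}\le\varepsilon_N\le1$.*

*Proof.* The upper bound is in Appendix B. The lower bound is in Appendices C and D.

*Comments.* For a curved class, solving $\gamma=\Gamma_N(\varepsilon)$ gives $\varepsilon=N(\gamma^2N/\log N)^p$. This is (3.3) with $D=p$. So for every integer $D\ge2$ that bound is attained, up to constants, at all margins from order $(\log N)^{5/2}/N$ to order $\gamma^*$.

The construction shows where the trade-off comes from. Put a spike of radius $\rho$ on each instance, at a cost of about $N\rho^p$ in error. A spike is an average of slabs of width $\rho$, and a slab meets about $N\rho$ instances. Their labels have mixed signs, so their demands on the slab largely cancel. Wider spikes give more cancellation, less total weight, and so a larger margin. The margin grows because the noise is spread over more of the input space.

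## 6. Consequences for Arcing Algorithms

Keep the assumptions of Theorem 5.1.

**Corollary 6.1** *For each fixed $\theta\in(0,1]$, with probability tending to one, every vote with $mg(f)\ge\theta\gamma^*$ has*

$$ex(f)\ge c\,\theta^{2p}/\log^p(e/\theta)\quad(H\text{ flat}),\qquad ex(f)\ge c\,\theta^{2p}\quad(H\text{ curved}).$$

*For a sequence $\theta_N\in(0,1]$, the infimum of $ex(f)$ over votes with $mg(f)\ge\theta_N\gamma^*$ tends to zero in probability if and only if $\theta_N\to0$.*

*Proof.* By (5.1), $G_N(\varepsilon)/\gamma^*$ lies between constant multiples of $\varepsilon^{1/2p}\sqrt{\log(e/\varepsilon)}$ in the flat case, and of $\varepsilon^{1/2p}$ in the curved case. If $\varepsilon$ is the stated bound with $c$ small, this ratio is below $\theta$. That proves the first claim and the "only if". If $\theta_N\to0$, then for each fixed $\varepsilon$ the ratio exceeds $\theta_N$ with probability tending to one. ∎

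The *edge* of a classifier is one minus twice its weighted error. By the minimax theorem, exact weighted minimization always gives an edge of at least $\gamma^*$.

**Corollary 6.2** *Suppose that at each step Adaboost finds a member of $H$ with edge at least $\theta\gamma^*$, where $\theta>0$ is fixed. There are $c_\theta,C_\theta>0$ such that, with probability tending to one, its excess error is at least $c_\theta$ at every step after $C_\theta N^{1+1/p}\log N$. With probability tending to one, arc-gv with exact weighted minimization has excess error at least $c$ at all sufficiently late steps.*

*Proof.* Let $r_t$ be the edge at step $t$, and put $g=\theta\gamma^*$ and $s=g/4$. Theorem 5 of Schapire et al.[1998] bounds the fraction of instances with margin at most $s$ after $T$ steps by

$$\prod_{t\le T}\big[(1-r_t^2)^{1-s}(1+r_t)^{2s}\big]^{1/2}.$$

Each factor is at most $e^{-g^2/8}$. So $mg(f)>g/4$ once $T>8\log N/g^2$, and (5.1) bounds this number of steps. For arc-gv, Theorem 5.2 of Breiman[1999] gives $mg(f)\to\gamma^*$. In both cases apply Corollary 6.1. ∎

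## 7. Remarks

For flat and curved classes on regular noisy distributions, Breiman's surmise is correct. The harmless spikes envisaged by Wyner et al.[2017] do exist. But a vote that uses them must give up almost all of the available margin.

Breiman also suspected that VC-dimension is the wrong measure of capacity. In (5.1) it affects only the constants. A large ReLU network has the same order of game value as a single hyperplane, while one quadratic feature gains a factor $\sqrt{\log N}$.

That factor has a consequence in discrepancy theory. Apply Proposition C.1 to balls with $\varepsilon=1$. It gives $n$ points on which at least half of all labelings are fitted exactly with total weight $CV$, where $V=n^{(p+1)/2p}/\sqrt{\log n}$. By Sauer's lemma there is a subset of at least $n/3$ points on which every labeling $y$ is so fitted. Summing over that subset,

$$n/3\le\sum y_if(x_i)\le CV\sup_h\Big|\sum y_ih(x_i)\Big|.$$

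So every two-coloring of the subset is out of balance by $c\,n^{1/2-1/2p}\sqrt{\log n}$ on some ball. This matches the upper bound of Matoušek et al.[1993]. The lower bounds for balls that we know of lack the logarithm (see Matoušek[1999]). For recent solutions of the related problems for axis-parallel boxes, see Bilyk et al.[2026] and Wengiel[2026].

There are limits to what is proved. The results give a floor on the error. They do not show that Adaboost comes closer to the floor than arc-gv does. The votes attaining (5.1) are built with knowledge of the Bayes rule. The dimension is fixed, and the floor may be very low when it is large. Theorem 3.2 covers trees with axis-parallel splits, but Theorem 5.1 does not.

## Appendix A. Proof of Proposition 4.2

For $h\in H$, let $P$ be the product of the distinct irreducible factors of its nonconstant defining polynomials. Then $\deg P\le K^2$, and $h$ is locally constant off $\{P=0\}$. Since $P$ is squarefree, the set $\Sigma=\{P=0,\nabla P=0\}$ has dimension at most $p-2$. So removing $\Sigma$ does not disconnect a connected open set.

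Let $O$ be a connected open set such that $h$ is not constant on $O\setminus\{P=0\}$. Then $O$ contains a smooth piece of $\{P=0\}$ across which $h$ changes sign. Otherwise $h$ would extend from $O\setminus\{P=0\}$ to a locally constant function on $O\setminus\Sigma$.

First take $O=R^p$ and an $h$ that is not almost everywhere constant. Magnifying about a point of the smooth piece gives a hyperplane classifier as a limit. Affine invariance gives all the others.

Now suppose every $h$ is constant, off $\{P=0\}$, on each open cell cut out by the linear factors of its $P$. Then $H$ is flat.

If not, take for $O$ a cell where this fails. The smooth piece in $O$ is not part of a hyperplane, since the equation of that hyperplane would divide $P$. So it has a point of nonzero curvature. In suitable affine coordinates at that point its equation is

$$x_p=x_1^2+\sum_{1<j<p}\lambda_jx_j^2+O(|x|^3).$$

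As $\delta\to0$, $h(\delta x_1,\delta^2x_2,\dots,\delta^2x_p)$ converges to $\pm\operatorname{sign}(x_p-x_1^2)$ wherever $x_p\ne x_1^2$. Affine changes and change of sign now give every $\operatorname{sign}(w\cdot x+vx_1^2-t)$ with $v\neq0$ and $(w_2,\dots,w_p)\ne0$. So $H$ is curved. ∎

## Appendix B. The Upper Bound in Theorem 5.1

Cut the cube carrying $P_0$ into $m=J^p$ equal cubes. Use the corresponding pairing, and put $\rho=1/J$.

The crossing rate is at most $C\rho$. To see this, change $X$ into $X'$ one coordinate at a time. On any line, a semialgebraic classifier is nonconstant on at most $C$ of the $J$ intervals.

Let $n$ and $Z$ be as in Section 3.

**Lemma B.1** *Let $m\le n^{p+1}$. Put $\ell=\log(e+m/n)$ if $H$ is flat, and $\ell=\log n$ if $H$ is curved. For large $n$,*

$$EZ\le\frac1{10}+\frac C\gamma\Big(\sqrt{\frac{\rho\ell}n}+\frac{\log^2n}n\Big).$$

*Proof.* The curved case follows from contraction and (3.2). Let $H$ be flat.

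The $2n$ points have a joint density. So almost surely no nonzero polynomial of degree at most $K$ vanishes at more than $C$ of them. At a cost $C/(\gamma n)$ we may therefore assume that each $h$ is exactly a Boolean function of $K$ halfspaces.

Change its $K$ arguments one at a time from their values at $x$ to their values at $x'$. This shows that $\Delta h/(2K)$ is in the convex hull of the class $\mathcal G$ of products $\Delta b\cdot u$. Here $b$ is the indicator of a halfspace, and $u$ is a $\{0,\pm1\}$-valued function of the memberships of $x$ and $x'$ in $K$ halfspaces. Each $g\in\mathcal G$ has $P(g\ne0)\le C\rho$.

*Nets.* Fix $s\ge0$. By discretizing the normal and the offset, approximate $b$ to within probability $\rho4^{-s}$ using $Cm4^{ps}$ halfspaces. For each of these, approximate $u$ to within probability $4^{-s}$ under the law conditioned on $\Delta b\ne0$. Since the level sets of $u$ form VC classes, this takes at most $C4^{Cs}$ functions. We get a net $\mathcal G_s$ of at most $Cm4^{Cs}$ functions, and each $g\in\mathcal G$ differs from one of them with probability at most $C\rho4^{-s}$.

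Let $\mathcal L_0=\mathcal G_0$. For $s\ge1$, let $\mathcal L_s$ consist of the members of $\mathcal G_s$ minus their approximations in $\mathcal G_{s-1}$. With $S=\lceil\log_4n\rceil$, every vote can be written as

$$\Delta f=2K(f_0+\dots+f_S+f_\infty).$$

Here $f_s$ is a convex combination from $\mathcal L_s$, and $f_\infty$ is a convex combination of the errors of approximation by $\mathcal G_S$. Write $\nu(g)=\sum_i\sigma_ig(U_i)$. By (3.2), $E\sup\nu(f_\infty)\le C\log n$.

*Rounding.* Put

$$k_s=\Big\lfloor\frac{c_1n}{(s+1)^3\ell}\Big\rfloor,\qquad\Lambda_s=\log\big(e+e|\mathcal L_s|/k_s\big)\le C\big(\ell+s+\log(1/c_1)\big).$$

Round the weights of $f_s$ down to multiples of $1/k_s$. There are at most $e^{k_s\Lambda_s}$ outcomes. Fix $c_1$ so small that $\sum_sk_s\Lambda_s\le n/200$.

The part $f_s'$ removed by rounding has weights at most $1/k_s$, with sum at most one. By Jensen's inequality,

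$$e^{t\nu(f_s')}\le1+k_s^{-1}\sum_{g\in\mathcal L_s}e^{t\nu(g)}.$$

For $0<t\le1$ and $g\in\mathcal L_s$ we have $Ee^{t\nu(g)}\le\exp(Cn\rho4^{-s}t^2)$. Optimizing over $t$ gives

$$E\sup\nu(f_s')\le C\big(\sqrt{n\rho4^{-s}\Lambda_s}+\Lambda_s\big).$$

The sum of these bounds over $s$ is at most $C(\sqrt{n\rho\ell}+\log^2n)$.

Insert the signs $\sigma_i$ in (3.1), and split the supremum according to the outcome of the rounding. By contraction, each piece has expectation at most $C(\sqrt{n\rho\ell}+\log^2n)/(\gamma n)$. By bounded differences, each is subgaussian with variance parameter $1/n$. Taking the maximum of at most $e^{n/200}$ pieces adds at most $\sqrt{2/200}=1/10$. ∎

*Small $\varepsilon$.* Let $\varepsilon\le c_0$, a small constant. Take the largest $m=J^p$ with $\alpha n/(800m)>\varepsilon$. Then $m\ge n$, and $m$ has order $N/\varepsilon$. Also $\ell$ has order $L$, and $n\rho\ge c\log^4n$.

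By the lemma, $EZ\le1/5$ for $\gamma=C\Gamma_N(\varepsilon)$. The proof of Theorem 3.1 used nothing else about $\gamma$. So with probability tending to one, every vote with $mg(f)\ge\gamma$ has $ex(f)>\varepsilon$.

*Large $\varepsilon$.* For $\varepsilon>c_0$ it is enough to show that $\gamma^*\le C\Gamma_N(1)$. Take the largest $m=J^p\le n/200$. By marking as before, with probability tending to one the training set contains $n$ independent draws from $P_0$ with each label.

Looking only at the cells, give as many of the negative points as possible a distinct positive point in the same cell as partner. Give the others fresh partners. The pairs are still independent draws from the pairing.

The number of fresh partners has mean at most $\sqrt{nm/2}\le n/20$. By bounded differences it is at most $n/10$ with probability tending to one. A vote with $mg(f)\ge\gamma$ then forces $Z\ge.8$. For $\gamma=C\Gamma_N(1)$ the lemma gives $EZ\le1/5$, so this has probability tending to zero. ∎

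## Appendix C. The Lower Bound in Theorem 5.1

Rescale so that the inputs lie in $[0,1]^p$. Put $\hat x=x$ in the flat case and $\hat x=(x,Q(x))$ in the curved case. Consider the functions that are integrals of the classifiers $\operatorname{sign}(\omega\cdot\hat x-t)$ against a signed density in $(\omega,t)$. Let $\|f\|$ be the infimum of the total absolute mass of such densities for $f$.

**Proposition C.1** *Let $x_1,\dots,x_n$ be independent and uniform on $[0,1]^p$, with independent fair labels $y_i$. Let $\varepsilon=\varepsilon_n\le1$ and $\rho=(\varepsilon/n)^{1/p}$, and suppose $n\rho\ge\log^3n$. Define $L$ as in Section 5 with $n$ for $N$, and put $V=\sqrt{n/(\rho L)}$. With probability tending to one there is an $f$ with*

$$f(x_i)=y_i\ \text{ for all }i,\qquad\|f\|\le CV,\qquad\int_{[0,1]^p}f^4\le C\varepsilon.$$

*Proof.* Note that $1\le L\le C\log n$.

**Step 1. Spikes.** Let $\omega$ be the first $p$ (flat) or $p+1$ (curved) coordinates of a uniform point on the unit sphere in $R^{2p+1}$. It has a bounded, rotation invariant density. Its projection on any unit vector has density $q(u)=c(1-u^2)^{p-1}$ on $[-1,1]$.

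Let $\mu$ be the product of the law of $\omega$ and Lebesgue measure on $|t|\le\max|\hat x|+3$. Fix a bounded function $a$ on $[0,2]$, zero elsewhere, that is orthogonal to all polynomials of degree at most $2p-2$ and has $\int_0^1a=1$. For $h=(\omega,t)$ and a width $r\le1$, put

$$a_h(x)=a\big((\omega\cdot\hat x-t)/r\big),\qquad\varphi_h(x)=I(0\le\omega\cdot\hat x-t<r).$$

The slab $\varphi_h$ is half the difference of two classifiers. Define

$$\psi_r(x',x)=\frac1r\int a_h(x')\varphi_h(x)\,d\mu(h).$$

Then $\psi_r(x,x)=1$, $|\psi_r|\le C$ and $\|\psi_r(x',\cdot)\|\le C$. With $\delta=|\hat x-\hat x'|\ge|x-x'|>0$,

$$\psi_r(x',x)=\frac r\delta\int_0^1\!\!\int_0^2a(s)\,q\big(r(s'-s)/\delta\big)\,ds\,ds'.$$

If $\delta\ge2r$, the factor $q$ is a polynomial in $s$ of degree $2p-2$, and the integral vanishes. The same computation gives $\int a_h(x')a_h(x)\,d\mu=0$ when $|x-x'|\ge2r$. (Vanishing moments play a similar role in Alexander[1990] and Chazelle et al.[1995].)

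Let $r_i$ be the largest of $\rho,\rho/2,\rho/4,\dots$ such that $|x_i-x_l|\ge4r_i$ for all $l\neq i$. The spikes $\psi_i=\psi_{r_i}(x_i,\cdot)$ are nonzero on disjoint sets.

Put $I_r=\{i:r_i=r\}$ and $n_r=n(r/\rho)^p$. If $r<\rho$, each point of $I_r$ has a neighbor within $8r$. Since $n\rho^p\le1$, it follows that $E|I_r|\le Cn_r$ at every width. By Cauchy–Schwarz and the orthogonality just shown, for any numbers $v_i$,

$$\Big\|\sum_{i\in I_r}v_i\psi_i\Big\|\le\frac1r\int\Big|\sum_{i\in I_r}v_ia_h(x_i)\Big|\,d\mu\le C\Big(\frac1r\sum_{i\in I_r}v_i^2\Big)^{1/2}.\tag{C.1}$$

Since $p\ge2$, the numbers $\sqrt{n_r/r}=\sqrt{n/\rho}\,(r/\rho)^{(p-1)/2}$ decrease geometrically as $r$ is halved. So the part of $\sum y_i\psi_i$ coming from widths $r<\rho/L$ has expected norm at most $CV$.

**Step 2. Saving a factor $\sqrt L$.** For each width $r\ge\rho/L$ we replace the weight $\sum_{i\in I_r} y_ia_h(x_i)$ by a combination of Riesz products. (Such products were brought into discrepancy theory by Halász[1981].) Put $\lambda=L/(100p)$ and define $\beta_h>0$ by

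$$\beta_h^{-2}=\|a\|_\infty^2+\frac1\lambda\Big(n_rr+\sum_{i\in I_r}a_h(x_i)^2\Big).$$

Let $\tau_j=j/(2p+1)$ for $0\le j\le2p+1$. Solve a Vandermonde system to get constants $b_j$ with $\sum_jb_j\tau_j^k=I(k=1)$ for $0\le k\le2p+1$. Define

$$w_h=\frac1{\beta_h}\sum_jb_j\prod_{i\in I_r}\big(1+\tau_j\beta_hy_ia_h(x_i)\big),\qquad g_r=\frac1r\int w_h\varphi_h\,d\mu.$$

Each product is nonnegative and has mean one over the labels. Hence

$$E\|g_r\|\le\frac CrE\int\beta_h^{-1}d\mu\le\frac Cr+C\sqrt{\frac{n_r}{rL}}.$$

The sum over $r\ge\rho/L$ is at most $CL/\rho+CV$. This is at most $CV$ because $n\rho\ge\log^3n$.

Expanding the products gives $g_r=\sum_{i\in I_r}y_i\psi_i+\zeta_r$, where

$$\zeta_r(x)=\sum_{A\subset I_r,\ |A|\ge2p+2}z_A(x)\prod_{i\in A}y_i,\qquad|z_A(x)|\le\frac Cr\int\beta_h^{|A|-1}\prod_{i\in A}|a_h(x_i)|\,\varphi_h(x)\,d\mu.$$

**Step 3. The remainder is small.** Put $\zeta=\sum_{r\ge\rho/L}\zeta_r$. We claim that, conditionally on the positions of any two of the points, and for every $x$ in the cube,

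$$\big(E\,\zeta(x)^4\big)^{1/2}\le C\sqrt\varepsilon/L.\tag{C.2}$$

Given all the positions, the Bonami–Beckner inequality (see Boucheron et al.[2013]) says that

$$\big(E_y\zeta_r(x)^4\big)^{1/2}\le R:=\sum_A3^{|A|}z_A(x)^2.$$

Write $u_i=3\beta_h\beta_{h'}|a_h(x_i)a_{h'}(x_i)|$. Then

$$R\le\frac C{r^2}\iint\varphi_h(x)\varphi_{h'}(x)\,T(h,h')\,d\mu\,d\mu,\qquad T(h,h')=\frac1{\beta_h\beta_{h'}}\sum_{|A|\ge2p+2}\ \prod_{i\in A}u_i .$$

By Cauchy–Schwarz, $\sum_{i\in I_r}u_i\le3\lambda$. Also $\beta_h\beta_{h'}\le\lambda/(n_rr)\le L^{p+1}/(nr)$.

When $\varphi_h(x)\varphi_{h'}(x)\ne0$, we can have $u_i\neq0$ only if $x_i$ lies in

$$O=\{z\in[0,1]^p:\ |\omega\cdot(\hat z-\hat x)|\le2r,\ |\omega'\cdot(\hat z-\hat x)|\le2r\}.$$

Put $\kappa=\mathrm{vol}(O)/r$. Let $B$ count the points in $O$ other than the two we conditioned on. It is binomial with mean at most $nr\kappa$.

For $1\le j\le2p$, every set $A$ contains $j$ indices other than those two. Therefore

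$$T\le C\Big(\frac{L^{p+1}}{nr}\Big)^{j-1}\binom Bje^{3\lambda},\qquad\text{and}\qquad\Big(E\binom Bj^2\Big)^{1/2}\le C\big((nr\kappa)^{j/2}+(nr\kappa)^j\big).$$

Take $j=2p$ if $\kappa\le1$, and $j=1$ otherwise. Since $nr\ge1$,

$$(ET^2)^{1/2}\le CL^Ce^{3\lambda}\,nr\min(\kappa,\kappa^p).$$

The integrals over $t$ and $t'$ cancel the factor $r^{-2}$ in $R$. So Minkowski's inequality gives

$$\big(E\zeta_r(x)^4\big)^{1/2}\le(ER^2)^{1/2}\le CL^Ce^{3\lambda}\,nr\,\Omega(r),\qquad\Omega(r)=\sup_xE_{\omega,\omega'}\min(\kappa,\kappa^p).$$

Appendix D shows that $\Omega(r)\le Cr^{p-1}$ in the flat case, and $\Omega(r)\le Cr^{p-3/4}\log^p(e/r)$ in the curved case. Since $nr^p\le\varepsilon$ and $r\le n^{-1/p}$, the last bound is at most

$$CL^C\varepsilon^{1-3/(100p)}\quad\text{(flat)},\qquad C\varepsilon\,(\log n)^C\,n^{3/(100p)-1/(4p)}\quad\text{(curved)}.$$

There are at most $1+\log_2L$ widths to add, so (C.2) follows.

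**Step 4. An exact fit.** Define

$$f=\sum_{r\ge\rho/L}g_r+\sum_{i:\,r_i<\rho/L}y_i\psi_i-\sum_i\zeta(x_i)\psi_i\ =\ \sum_i\big(y_i-\zeta(x_i)\big)\psi_i+\zeta .$$

Then $f(x_i)=y_i$ for all $i$. By (C.2), $E\sum_{i\in I_\rho}\zeta(x_i)^2\le Cn/L$. For $r<\rho$, conditioning on $x_i$ and $x_l$ gives

$$E\sum_{i\in I_r}\zeta(x_i)^2\le\sum_{i\ne l}E\big[I(|x_i-x_l|<8r)\,\zeta(x_i)^2\big]\le Cn_r/L.$$

So by (C.1) the correction $\sum_i\zeta(x_i)\psi_i$ has expected norm at most $CV$. With Steps 1 and 2, $E\|f\|\le CV$. The spikes are disjoint and each occupies volume at most $C\rho^p$. So (C.2) also gives $E\int f^4\le C\varepsilon$.

**Step 5. Concentration.** Let $\Phi$ be the infimum of $\|f\|/V+\varepsilon^{-1}\int f^4$ over all exact fits. We have shown that $E\Phi\le C$.

Let $\Phi_i\le\Phi$ be the same infimum without the $i$th constraint. Choose $f_i$, without looking at $(y_i,x_i)$, to attain it within $1/V$. Then $Ef_i(x_i)^4\le C$. Adding a multiple of an arbitrarily narrow spike at $x_i$ restores the constraint, so

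$$\Phi-\Phi_i\le C\big(1+|f_i(x_i)|\big)/V.$$

By Efron–Stein, $\mathrm{Var}\,\Phi\le Cn/V^2=C\rho L\to0$. Hence $\Phi\le C$ with probability tending to one. ∎

*Proof of the lower bound in (5.1).* Let $b$ bound the density of $X$. Apply rejection sampling to $n=\lceil4bN\rceil$ uniform points with fair labels. With probability tending to one, this produces the training set as a subset of them. Apply Proposition C.1 with $\varepsilon'=c_2\varepsilon$, where $c_2$ is a small constant, to get $f$.

Let $y^*$ be a Bayes rule. We need $f_0$ with $|f_0|\le1$ and $y^*f_0\ge1/2$ outside a set of probability $\varepsilon'$. If $y^*\in H$, take $f_0=y^*$.

Otherwise $\varepsilon$ is fixed. By Lusin's theorem there is a continuous function, bounded by one, that equals $y^*$ outside such a set. Approximate $3/4$ of it uniformly within $1/4$ by a finite linear combination $f_0$ of hyperplane classifiers. This is possible because trigonometric polynomials are dense, and each of their terms is a uniform limit of step functions of one linear form. In both cases the total weight of $f_0$ does not depend on $N$.

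Put $F=f_0+2f$. Then $yF(x)\ge1$ at every training instance, and for large $N$ the total weight of $F$ is at most $CV$. Also $y^*F\ge1/4$ outside a set of probability

$$\varepsilon'+P(|f(X)|>1/8)\le C\varepsilon'\le\varepsilon/2.$$

Finally, replace the integral defining $f$ by a large random sample of its classifiers. Then replace each classifier in $F$ by a member of $H$ far along a sequence converging to it. Almost surely no training input lies on the boundary of a replaced classifier. So $F$ changes by as little as we please, both on the training set and in probability.

Dividing by the total weight gives a vote with excess error at most $\varepsilon$ and margin at least $c/V\ge c\,\Gamma_N(\varepsilon)$. ∎

## Appendix D. The Overlap of Two Slabs

**Lemma D.1** *For $0<r\le1$, $\Omega(r)\le Cr^{p-1}$ in the flat case, and $\Omega(r)\le Cr^{p-3/4}\log^p(e/r)$ in the curved case.*

*Proof, flat case.* Put $u=|\omega||\omega'|\le1$, and let $s$ be the sine of the angle between $\omega$ and $\omega'$. Then $s$ is independent of $u$, and $P(s\le\delta)\le C\delta^{p-1}$.

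The volume of the thinner slab gives $\kappa\le Cu^{-1/2}$. The volume of the intersection gives $\kappa\le Cr/(us)$. Hence

$$\min(\kappa,\kappa^p)\le Cu^{-1/2}\min\big(1,r/(us)\big)^p.$$

Averaging over $s$ gives at most $Cr^{p-1}u^{-(p-1/2)}$. The last factor has finite mean because $\omega$ has a bounded density in $R^p$.

*Curved case.* We bound $E\kappa^p$. For $u=z-x$ we have $\omega\cdot(\hat z-\hat x)=\tilde\omega\cdot(u,Q(u))$, where $\tilde\omega$ is a shear of $\omega$. It has bounded density and bounded support, uniformly in $x$. Since $\omega$ and $\omega'$ are independent,

$$r^pE\kappa^p\le\int P\big(|\tilde\omega\cdot(u_j,Q(u_j))|\le2r,\ j=1,\dots,p\big)^2\,du_1\cdots du_p,$$

where each $u_j$ ranges over the ball of radius $\sqrt p$.

Let $d_j$ be the distance from $(u_j,Q(u_j))$ to the span of the earlier such vectors. In Gram–Schmidt coordinates, the $j$th condition confines the $j$th coordinate of $\tilde\omega$ to an interval of length $4r/d_j$. So the probability is at most $C\prod_j\min(1,r/d_j)$.

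Integrate first over $u_p$. For almost all $u_1,\dots,u_{p-1}$, their span $\Pi$ is a hyperplane in $R^p$. The span of their lifts is the graph over $\Pi$ of $u\mapsto l\cdot u$, for some $l\in\Pi$. Then

$$d_p^2=\mathrm{dist}(u_p,\Pi)^2+\frac{(Q(u_p)-l\cdot u_p)^2}{1+|l|^2}.$$

Put $v=u_1/|u_1|$, and consider the set where $d_p\le\delta\le1$. It lies within distance $\delta$ of $\Pi$.

If $|l|$ exceeds a large constant, then $l\cdot u-Q(u)$ has slope at least $|l|/2$ in the direction of $l$. So lines in that direction meet the set in length at most $C\delta$.

Otherwise use lines in the direction $v$. On these the function is a quadratic with leading coefficient $-Q(v)$. So they meet the set in length at most $C\min(1,\sqrt{\delta/|Q(v)|})$.

Both directions lie in $\Pi$. In either case the set has volume at most $C\delta^{5/4}|Q(v)|^{-1/4}$, and this bound is trivial for $\delta>1$. Therefore

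$$\int\min(1,r/d_p)^2\,du_p\le Cr^{5/4}|Q(v)|^{-1/4}.$$

For $1<j<p$, $d_j$ is at least the distance from $u_j$ to a subspace of $R^p$ of codimension two or more. So integrating over $u_{p-1},\dots,u_2$ gives a factor $Cr^2\log(e/r)$ each time.

Lastly, $d_1\ge|u_1|$. Since $Q$ is a nonzero quadratic form, the part of the unit sphere where $|Q|\le\delta$ has measure at most $C\sqrt\delta$. So $|Q(v)|^{-1/4}$ is integrable over the sphere, and in polar coordinates the integral over $u_1$ is also at most $Cr^2\log(e/r)$.

Altogether $r^pE\kappa^p\le Cr^{2p-3/4}\log^{p-1}(e/r)$, which proves the lemma. ∎
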